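# SHARP LIMITS FOR SUFFICIENCY OF THE MAXIMUM PRINCIPLE IN STEADY NON-NEWTONIAN FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study velocity tracking for steady planar flows in a smooth bounded domain, with viscosity $\mu(1+|Du|^2)^{(p-2)/2}$, $p\neq2$, and a quadratic control cost of weight $\alpha>0$. Let the bound on the force and a $C^k$-norm ($k\ge1$) of the desired velocity be at most $\varepsilon$. As $\varepsilon\to0$, the weight above which the maximum principle is always sufficient has exact order $\varepsilon^4$ for forces constrained to a square, and $\varepsilon^{12}$ for a disc. Below these orders there are data with a non-optimal extremal and data with two optimal controls. Among analytic viscosity laws that are positive at rest, only the Newtonian one admits a smallness condition independent of $\alpha$.

**Keywords:** power-law fluids, optimal control, maximum principle, sufficiency, non-uniqueness, sharp thresholds.

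## Introduction

This paper concerns distributed control of steady planar flows whose viscosity depends on the shear rate. We ask when a control that satisfies the maximum principle must be optimal. For the Navier-Stokes system, Málek and Roubíček [10] proved that it suffices for the force and the desired velocity to be small. Their condition does not involve the cost of the control. They also announced, without proof, an extension to planar power-law-like fluids with exponent $p>3/2$, based on the regularity theory of [9]. Existence and necessary conditions for such fluids were later studied in [4, 13], and local sufficient conditions for evolutionary flows in [15]. For semilinear equations [2] and second-grade fluids [3], global optimality is known under conditions that involve the weight $\alpha$ of the control cost. Non-unique optimal controls for tracking problems were found in [6, 11], but those constructions do not provide small data.

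Our aim is to show that the sufficiency result of [10] has no such extension, and to determine what is true instead. Take the viscosity $\mu(1+|Du|^2)^{(p-2)/2}$ with $p\ne2$. Let the bound on the force and a $C^k$-norm of the desired velocity be at most a small number $\varepsilon$. We prove the following.

| Constraint on the force | Unique extremal, which is optimal | Examples of non-optimal extremals and of non-unique optima |
|---|---|---|
| square | $\alpha\ge C_*\varepsilon^{4}$ | $0<\alpha\le c_*\varepsilon^{4}$ |
| disc | $\alpha\ge C_*\varepsilon^{12}$ | $0<\alpha\le c_*\varepsilon^{12}$ |

More generally, if a smooth viscosity first departs from its positive rest value at order $|Du|^{2j}$, the exponents are $4j$ and $12j$. The obstruction is a term in the increment of the cost that is quadratic in the gradient of the velocity increment. No regularity theory allows the tracking term to absorb it.

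Section 1 introduces the problem, and Section 2 adapts the increment formula of [10]. Section 3 proves sufficiency above the thresholds. For the square this is an interpolation argument like that of [2]. For the disc we prove a weighted inequality, using the variable-scale localization of Fefferman and Phong (see [7, 12]). Section 4 constructs the examples. The passage from non-optimal extremals to non-unique optima uses a fixed-point idea from the theory of Chebyshev sets [14], a theory applied to control problems in [6].

## 1. THE CONTROL PROBLEM

Let $\Omega\subset\mathbb R^2$ be a bounded $C^\infty$-domain, and let $Du$ denote the symmetric part of $\nabla u$. The viscous stress is

$$T(A):=2\nu(|A|^2)A,\qquad \nu\in C^\infty([0,\infty)),\qquad \nu(s)=\mu+\nu_js^j+O(s^{j+1})\quad(s\to0),\tag{1.1}$$

where $\mu>0$, $j\ge1$ is an integer, and $\nu_j\ne0$. The power law $\nu(s)=\mu(1+s)^{(p-2)/2}$ with $p\ne2$ has $j=1$. For $\alpha>0$ and $a>0$ we consider

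$$(\mathcal P)\qquad\begin{cases}\text{Minimize}&\Phi(z):=\frac12\|u-u_{\rm d}\|^2+\frac\alpha2\|z\|^2\\ \text{subject to}&(u\cdot\nabla)u-\operatorname{div}T(Du)+\nabla\pi=z,\quad \operatorname{div}u=0\quad\text{in }\Omega,\\&u=0\quad\text{on }\partial\Omega,\\&z\in Z_{\rm ad}:=\{z\in L^2(\Omega;\mathbb R^2);\ z(x)\in aK\text{ a.e.}\}.\end{cases}$$

Here $K$ is either the square $[-1,1]^2$ or the closed unit disc. We put

$$\sigma:=4j\ \text{ for the square},\qquad \sigma:=12j\ \text{ for the disc}.$$

Fix an integer $k\ge1$. The data $(a,u_{\rm d})$ are called *$\varepsilon$-small* if

$$0<a\le\varepsilon,\qquad \|u_{\rm d}\|_{C^k(\bar\Omega)}\le\varepsilon .\tag{1.2}$$

We always assume (1.2) with $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is decreased finitely many times. Unless stated otherwise, $\varepsilon_0$ and the positive constants $c,C$ depend only on $\Omega,\nu,k$.

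We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$-norm and scalar product, and $V$ for the divergence-free fields in $W_0^{1,2}(\Omega;\mathbb R^2)$. Further, $\nabla^\perp:=(-\partial_2,\partial_1)$ and $\xi\odot\zeta:=\frac12(\xi\otimes\zeta+\zeta\otimes\xi)$. The state equation means that $u\in V$ and

$$(T(Du)-u\otimes u,D\phi)=(z,\phi)\qquad\forall\phi\in V.\tag{1.3}$$

Put $R(A):=T(A)-2\mu A$ and $P(A):=2\nu_j|A|^{2j}A$. For $|A|\le1$,

$$|R'(A)|\le C|A|^{2j},\qquad |T''(A)|\le C|A|^{2j-1},\qquad|T''(A)-P''(A)|\le C|A|^{2j+1}.\tag{1.4}$$

Let $G:V^*\to V$ be the Stokes solution operator, $\mu(\nabla Gf,\nabla\phi)=\langle f,\phi\rangle$. By [1, 8], it is bounded from $X$ to $X_2$ for

$$(X,X_2)=(L^4,W^{2,4})\quad\text{and}\quad(X,X_2)=(C^{l,\gamma}(\bar\Omega),C^{l+2,\gamma}(\bar\Omega)),\quad l\ge0,\ 0<\gamma<1.$$

Recall that $W^{2,4}(\Omega)\subset C^{1,1/2}(\bar\Omega)$.

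**Lemma 1.** *There is $\delta_0>0$ with the following properties.*

1. *Let $u,\tilde u$ solve (1.3) with forces $z,\tilde z$ and have $W^{1,\infty}$-norms at most $\delta\le\delta_0$. Then $v:=\tilde u-u$ and $g:=\tilde z-z$ satisfy*
$$\mu(\nabla v,\nabla\phi)+(\mathcal E,\nabla\phi)=(g,\phi)\quad\forall\phi\in V,\qquad|\mathcal E|\le C\delta(|\nabla v|+|v|),\tag{1.5}$$
$$\|\nabla v\|^2\le C(g,v).\tag{1.6}$$
*In particular, each force has at most one such solution, denoted by $u(z)$.*

2. *For each pair $(X,X_2)$ above, $z\mapsto u(z)$ is a smooth map from a neighbourhood of zero in $X$ into $X_2$, and $\|u(z)-Gz\|_{X_2}\le C_X\|z\|_X^2$.*

*Proof.* Subtraction gives (1.5) with $\mathcal E=R(D\tilde u)-R(Du)-\tilde u\otimes v-v\otimes u$. Testing by $v$ gives (1.6). Next, (1.3) is equivalent to

$$u=G\big(z+\operatorname{div}R(Du)-(u\cdot\nabla)u\big).$$

Smooth functions act smoothly on the algebras $W^{1,4}$ and $C^{l+1,\gamma}$. So the nonlinear terms define a smooth map $X_2\to X$ that vanishes to second order at zero, and the implicit function theorem applies. ∎

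We take $u(z)$ as the state in $(\mathcal P)$. Thus $\|u(z)\|_{W^{2,4}}\le Ca$ on $Z_{\rm ad}$. By (1.6), the map $z\mapsto u(z)$ is (weak, strong)-continuous from $Z_{\rm ad}$ to $V$. Hence optimal controls exist.

**Remark 1.** For the power law with $p\ge3/2$, the state $u(z)$ is the only weak solution in $W^{1,p}_0$. Indeed, any other solution $\tilde u$ is an admissible test function, so it is bounded in $W^{1,p}$ uniformly on $Z_{\rm ad}$. The usual monotonicity, Hölder and Korn inequalities then give, for $v=\tilde u-u$,

$$c\|v\|^2\le(T(D\tilde u)-T(Du),Dv)=-((v\cdot\nabla)u,v)\le Ca\|v\|^2 .$$

**Remark 2.** Apart from the viscosity, $(\mathcal P)$ belongs to the class in [10, Section 3]. One takes $S(x)=aK$, $\hat h(x,s)=\frac\alpha2|s|^2$, and $\hat f(x,\cdot)$ the projection onto $aK$. The smallness conditions (3.5) and (3.17) of [10] then involve $a$ and $u_{\rm d}$, but not $\alpha$. Relaxation does not change the minimum, because replacing a Young measure by its barycentre preserves the force and does not increase the cost.

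## 2. MAXIMUM PRINCIPLE

For $u=u(z)$, the linearization of (1.3) is the form

$$b_u(v,\phi):=(T'(Du)Dv-2u\odot v,D\phi),$$

which is uniformly coercive on $V$. The adjoint state $w\in V$ is defined by $b_u(\phi,w)=(u_{\rm d}-u,\phi)$ for all $\phi\in V$. Since $T'$ is symmetric, this is equivalent to

$$w=G\big(u_{\rm d}-u+2(Dw)u\big)+G\operatorname{div}(R'(Du)Dw).\tag{2.1}$$

A Neumann series gives $\|w\|_{W^{2,4}}\le C\varepsilon$. In particular, we may assume $|\nabla w|\le\frac14$.

The Hamiltonian is $\mathcal H_w(x,s):=w(x)\cdot s-\frac\alpha2|s|^2$. We call $z\in Z_{\rm ad}$ an *extremal* if it satisfies the maximum principle, that is, if $z(x)$ maximizes $\mathcal H_w(x,\cdot)$ over $aK$ for a.a. $x$. Equivalently,

$$z=\operatorname{Proj}_{aK}(w/\alpha).\tag{2.2}$$

The next identity is the counterpart of [10, Lemma 3].

**Lemma 2.** *Let $z,\tilde z\in Z_{\rm ad}$ have states $u,\tilde u$, and let $w$ be the adjoint state of $z$. Put $g:=\tilde z-z$, $v:=\tilde u-u$ and $\mathcal R:=T(D\tilde u)-T(Du)-T'(Du)Dv$. Then*

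$$\Phi(\tilde z)-\Phi(z)=(\alpha z-w,g)+\frac\alpha2\|g\|^2+\frac12\|v\|^2+(\mathcal R-v\otimes v,Dw).\tag{2.3}$$

*Every optimal control is an extremal. If $z$ is an extremal, then*

$$\Phi(\tilde z)-\Phi(z)\ge\frac12\int_\Omega\omega_K|g|^2\,{\rm d}x+\frac14\|v\|^2-C\varepsilon^{2j-1}\int_\Omega|\nabla w||\nabla v|^2\,{\rm d}x,\tag{2.4}$$

*where $\omega_K:=\alpha$ for the square and $\omega_K:=\max(\alpha,|w|/a)$ for the disc.*

*Proof.* Testing the difference of the state equations by $w$ gives

$$(g,w)=b_u(v,w)+(\mathcal R-v\otimes v,Dw)=(u_{\rm d}-u,v)+(\mathcal R-v\otimes v,Dw).$$

Inserting this into the expansion of the two squares in $\Phi$ proves (2.3).

By (1.4), $|\mathcal R|\le C\varepsilon^{2j-1}|\nabla v|^2$. By (1.6), all terms after the first on the right of (2.3) are therefore $O(\|g\|^2)$. So an optimal $z$ satisfies $(\alpha z-w,g)\ge0$ for all admissible $\tilde z$, which is (2.2).

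For an extremal, $(\alpha z-w)\cdot g\ge0$ pointwise. For the disc, at points where $|w|>\alpha a$, we have $|z|=a$ and $w=(|w|/a)z$. There $|z+g|\le|z|$ gives $-z\cdot g\ge\frac12|g|^2$, and hence

$$(\alpha z-w)\cdot g\ge\tfrac12(|w|/a-\alpha)|g|^2.$$

This proves (2.4). ∎

For a Newtonian fluid $\mathcal R=0$, and the last term in (2.4) is absent. This is the mechanism of [10]. Since $|\nabla w|\le C\varepsilon$, in our case (2.4) and (1.6) yield

$$\Phi(\tilde z)-\Phi(z)\ge\frac\alpha2\|g\|^2+\frac14\|v\|^2-C\varepsilon^{2j}\|g\|\|v\|\tag{2.5}$$

for every extremal $z$. Non-optimality will be detected by the following test.

**Lemma 3.** *Let $z$ be an extremal, and let $g\in L^\infty$ satisfy $z\pm tg\in Z_{\rm ad}$ for small $t$. Let $v\in V$ solve $b_u(v,\phi)=(g,\phi)$ for all $\phi\in V$. Put*

$$\mathcal T(v):=(T''(Du)[Dv,Dv],Dw),\qquad Q(g):=\alpha\|g\|^2+2\|v\|^2+\mathcal T(v).$$

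*If $Q(g)<0$, then $\Phi(z+tg)<\Phi(z)$ for all small $t\ne0$.*

*Proof.* Both signs of $g$ are admissible, so $(\alpha z-w,g)=0$. By Lemma 1, $u(z+tg)=u+tv+O(t^2)$ in $C^1(\bar\Omega)$. Thus (2.3) gives $\Phi(z+tg)-\Phi(z)\le\frac12t^2Q(g)+O(|t|^3)$. ∎

## 3. SUFFICIENCY ABOVE THE THRESHOLD

In Lemmas 4 and 5, $g$ and $v$ are the differences of two admissible controls and of their states, extended by zero to $\mathbb R^2$.

**Lemma 4.** *There is $\rho_0>0$ such that, for concentric discs with any centre and $\rho\le\rho_0$,*

$$\|\nabla v\|_{L^2(B_\rho)}\le\frac C\rho\|v\|_{L^2(B_{4\rho})}+C\sup\big\{(g,\phi);\ \phi\in W_0^{1,2}(B_{2\rho};\mathbb R^2),\ \|\nabla\phi\|\le1\big\}.$$

*Proof.* Write $v=\nabla^\perp\psi$ on $\mathbb R^2$. If $B_{2\rho}\subset\Omega$, normalize $\psi$ to have zero mean on $B_{2\rho}$. Otherwise, for small $\rho_0$, the disc $B_{4\rho}$ meets exactly one component of $\mathbb R^2\setminus\Omega$. This component fills a fixed fraction of $B_{4\rho}$, and we normalize $\psi$ to vanish on it. In both cases Poincaré's inequality gives $\|\psi\|_{L^2(B_{2\rho})}\le C\rho\|v\|_{L^2(B_{4\rho})}$.

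Let $\chi\in C_c^\infty(B_{2\rho})$ be a standard cut-off function equal to one on $B_\rho$. Then $\phi:=\nabla^\perp(\chi^4\psi)$ belongs to $V$, and

$$\nabla\phi=\chi^4\nabla v+\chi^2F,\qquad\|F\|\le C\rho^{-1}\|v\|_{L^2(B_{4\rho})}.$$

Put $N:=\|\chi^2\nabla v\|$ and $J:=\rho^{-1}\|v\|_{L^2(B_{4\rho})}$, and let $S$ be the supremum in the statement. Testing (1.5) by $\phi$ gives

$$\mu N^2\le C\varepsilon N^2+C(J+S)(N+J).$$

The assertion follows. ∎

The exponent twelve comes from the next inequality.

**Lemma 5.** *For each $C_0$ there are $\eta_0,C>0$ with the following property. Let $0<\eta\le\eta_0$, and let $W\in C^2(\mathbb R^2;\mathbb R^2)$ satisfy*

$$\|W\|_{C^2}\le C_0,\qquad|\nabla^2W(x)-\nabla^2W(y)|\le C_0\big(|x-y|^{1/2}+\eta^{3/4}\big).\tag{3.1}$$

*Then*

$$\eta\int_\Omega|\nabla W||\nabla v|^2\,{\rm d}x\le C\int_\Omega\Big(|v|^2+(|W|+\eta^6)|g|^2\Big)\,{\rm d}x.\tag{3.2}$$

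*Proof.* Put $\omega:=|W|+\eta^6$ and

$$r(x):=\max\big\{\eta^{3/2},\ (\eta|\nabla W(x)|)^{1/2},\ \eta|\nabla^2W(x)|\big\}\le C\eta^{1/2}.$$

Fix $x$, and write $r=r(x)$ and $B=B_{r/8}(x)$. Since $r\ge\eta^{3/2}$, both $r^{1/2}$ and $\eta^{3/4}$ are at most $\eta^{1/4}r/\eta$. For $y\in B$ and small $\eta_0$ we thus have

$$|\nabla^2W(y)-\nabla^2W(x)|\le2C_0\eta^{1/4}\frac r\eta\le\frac r{4\eta},\qquad|\nabla W(y)-\nabla W(x)|\le\frac{r^2}{4\eta}.\tag{3.3}$$

It follows that

$$|r(y)-r(x)|\le\tfrac12r(x)\qquad\text{for }y\in B.\tag{3.4}$$

We claim that there is a unit vector $e$ such that, on every chord $I$ of $B$ parallel to $e$,

$$\int_I\omega^{-1}\,{\rm d}s\le Cr^{-3}.\tag{3.5}$$

We use the elementary sublevel estimate (see [5]): if $l\in\{1,2\}$ and $|f^{(l)}|\ge\lambda$ on an interval, then $\{|f|\le s\}$ has length at most $C(s/\lambda)^{1/l}$. There are three cases.

- If $r=\eta^{3/2}$, the integral is at most $r\eta^{-6}=r^{-3}$ for any $e$.

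- If $r^2=\eta|\nabla W(x)|$, then $|\partial_eW_i(x)|\ge r^2/(2\eta)$ for some $e$ and $i$. By (3.3), $|\partial_eW_i|\ge r^2/(4\eta)$ on $B$. The integral is at most $C\eta r^{-2}\log(1/\eta)\le Cr^{-3}$.

- If $r=\eta|\nabla^2W(x)|$, then $r\le C_0\eta$. In the same way, $|\partial_e^2W_i|\ge r/(4\eta)$ on $B$ for some $e$ and $i$. The integral is at most
$$C(\eta/r)^{1/2}\eta^{-3}=Cr^{-3}(r/\eta)^{5/2}\le Cr^{-3}.$$

This proves (3.5). For $\phi\in W_0^{1,2}(B;\mathbb R^2)$ we have $\sup_I|\phi|^2\le r\int_I|\partial_e\phi|^2$ on almost every chord. Integrating over the chords gives $\int_B\omega^{-1}|\phi|^2\le Cr^{-2}\|\nabla\phi\|^2$, and so

$$|(g,\phi)|\le Cr^{-1}\|\omega^{1/2}g\|_{L^2(B)}\|\nabla\phi\|.$$

Lemma 4 with $\rho=r/32$ now yields

$$\int_{B_{r(x)/32}(x)}|\nabla v|^2\,{\rm d}y\le\frac C{r(x)^2}\int_{B_{r(x)/8}(x)}\big(|v|^2+\omega|g|^2\big)\,{\rm d}y.$$

Integrate over $x\in\mathbb R^2$ and apply Fubini's theorem. By (3.4), a given $y$ lies in the disc on the left whenever $|x-y|<r(y)/64$. It lies in the disc on the right only if $|x-y|\le r(y)/4$ and $r(x)\ge\frac23r(y)$. Therefore

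$$\int r(y)^2|\nabla v|^2\,{\rm d}y\le C\int\big(|v|^2+\omega|g|^2\big)\,{\rm d}y.$$

Since $r^2\ge\eta|\nabla W|$, this implies (3.2). ∎

**Proposition 1.** *Assume (1.1), and let $K$ be the square or the disc. There are $\varepsilon_0,C_*>0$ such that, if $\varepsilon\le\varepsilon_0$, the data are $\varepsilon$-small, and*

$$\alpha\ge C_*\varepsilon^\sigma,$$

*then $(\mathcal P)$ has exactly one extremal, and it is the unique optimal control.*

*Proof.* An extremal exists because an optimal control does. It suffices to show that every extremal $z$ satisfies $\Phi(\tilde z)>\Phi(z)$ for all admissible $\tilde z\ne z$.

For the square, (2.5) and Young's inequality give

$$\Phi(\tilde z)-\Phi(z)\ge\big(\tfrac\alpha2-C\varepsilon^{4j}\big)\|g\|^2,$$

which proves the assertion.

For the disc, put $\eta:=M\varepsilon^{2j}$, with $M\ge1$ to be chosen, and assume $\alpha\ge\eta^6$. We verify (3.1) for $W:=w/\varepsilon$, with $C_0$ independent of $M$.

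By (2.2), $z$ is bounded by $\varepsilon$ and has Lipschitz constant at most $C\varepsilon/\alpha\le C\varepsilon^{1-12j}$. With $\gamma:=1/(48j)$, interpolation gives $\|z\|_{C^{0,\gamma}}\le C\varepsilon^{3/4}$. By Lemma 1, $\|u\|_{C^{2,\gamma}}\le C\varepsilon^{3/4}$. Since $R'$ vanishes to order $2j$ at zero,

$$\|R'(Du)\|_{C^{1,\gamma}}\le C\varepsilon^{3j/2}.$$

Write (2.1) as $w=w_0+\mathcal Aw$, where $\mathcal A\phi:=G\operatorname{div}(R'(Du)D\phi)$. The field $u_{\rm d}-u+2(Dw)u$ is $O(\varepsilon)$ in $C^{0,1/2}$, so $\|w_0\|_{C^{2,1/2}}\le C\varepsilon$. The operator $\mathcal A$ has norm at most $C\varepsilon^{3j/2}$ both on $V$ and on $V\cap C^{2,\gamma}$. Its Neumann series gives

$$\|w-w_0\|_{C^{2,\gamma}}\le C\varepsilon^{1+3j/2}\le C\varepsilon\eta^{3/4}.$$

Extending $w_0$ and $w-w_0$ to $\mathbb R^2$ in their respective spaces, we obtain (3.1).

We have $|W|+\eta^6\le2\omega_K$. Hence, provided $\eta\le\eta_0$, Lemma 5 bounds the last term in (2.4) by

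$$\frac CM\Big(\|v\|^2+\int_\Omega\omega_K|g|^2\,{\rm d}x\Big).$$

Choose $M\ge4C$, and then $\varepsilon_0$ such that $M\varepsilon_0^{2j}\le\eta_0$. Then $\Phi(\tilde z)-\Phi(z)\ge\frac\alpha4\|g\|^2$, and $C_*=M^6$ works. ∎

## 4. COUNTEREXAMPLES BELOW THE THRESHOLD

For each of the two sets $K$ we establish the following property.

**(F)** *There are $a_0,\alpha_0,c_0>0$ and $\Lambda\ge1$ such that, for each $\alpha\in(0,\alpha_0]$, there is a family $(y_a,z_a)$, $0<a\le a_0$, satisfying:*

1. *$\|y_a\|_{C^k}\le\Lambda a$, and $a\mapsto(y_a,z_a)$ is continuous in $L^2\times L^2$;*
2. *$z_a$ is an extremal for the data $(a,u_{\rm d})=(a,y_a)$;*
3. *if $\alpha\le c_0a^\sigma$, then $z_a$ is not a local minimizer, even in the $L^\infty$-norm.*

A translation and dilation of $x$ only multiply $a$, $\alpha$ and the relevant norms by bounded factors, and replace $\nu(s)$ by a function $c\nu(c's)$. In proving (F) we may thus assume $\bar B_6(0)\subset\Omega$.

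**Lemma 6.** *Property (F) holds for the square.*

*Proof. Step 1: the control.* Let $\Sigma$ be smooth, even and convex, with $\Sigma(t)=|t|$ for $|t|\ge1$. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,4]$ and zero on $[5,\infty)$. Put

$$Z(x):=\theta\big(\Sigma(x_1)+\Sigma(x_2)\big)\,\big(-\Sigma'(x_2),\Sigma'(x_1)\big).$$

This field is divergence-free, compactly supported in $\Omega$, and takes values in $K$. On the nonempty open set

$$O:=\{x;\ \Sigma''(x_1)>0,\ 1<x_2<2\}$$

we have $|x_1|<1$, $|Z_2|<1$ and $\operatorname{curl}Z=\Sigma''(x_1)>0$. So $Z$ is not locally a gradient there. By the Stokes equations, there is $x^*\in O$ with $A_*:=D(GZ)(x^*)\ne0$.

*Step 2: a test profile.* Put $F:=e_1\odot e_2$ and $q(E):=P''(A_*)[E,E]:F$. Since $P'$ is homogeneous of degree $2j$ and $P'(A_*)$ is definite,

$$P''(A_*)[A_*,F]:F=2j\,P'(A_*)F:F\ne0.$$

Thus $q$ does not vanish identically on trace-free symmetric matrices. Each such matrix is a multiple of some $\xi\odot\xi^\perp$, so we can choose $\xi$ with $\xi_1^2q(\xi\odot\xi^\perp)\ne0$.

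Take $\varphi=\chi(x)\cos(\lambda\xi\cdot x)$ with $0\ne\chi\in C_c^\infty(B_1)$, and put $\bar v:=\nabla^\perp\partial_1\varphi$. As $\lambda\to\infty$,

$$I:=\int q(D\bar v)\,{\rm d}x=\lambda^6\Big(\tfrac12\xi_1^2q(\xi\odot\xi^\perp)\|\chi\|^2+o(1)\Big).$$

Fix $\lambda$ such that $I\ne0$. Direct differentiation shows that

$$-\mu\Delta\bar v-\mu\nabla\partial_2\Delta\varphi=-\mu(\Delta^2\varphi)e_2.\tag{4.1}$$

*Step 3: the extremal.* Choose a smooth even function $\beta$, nonincreasing on $[0,\infty)$, equal to one on $[-1,1]$ and zero outside $(-2,2)$. We can arrange that $\beta''(x_2^*)I<0$. The field

$$N(x):=\big(\beta(x_1)\beta'(x_2),\,-\beta'(x_1)\beta(x_2)\big)$$

is divergence-free, and $Z_i=\operatorname{sign}N_i$ wherever $N_i\ne0$. On $O$ we have $DN=\beta''(x_2)F$. For $\alpha\le1$ define

$$z_a:=aZ,\qquad u:=u(z_a),\qquad w:=a(\alpha Z+N),$$

$$y_a:=u-\operatorname{div}(T'(Du)Dw)-2(Dw)u.$$

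Then $w$ is the adjoint state for the target $y_a$, and (2.2) holds. Lemma 1 with $X=C^{k,1/2}$ gives the first assertion of (F), as well as $u=aGZ+O(a^2)$ in $C^2$.

*Step 4: descent.* Let $\rho:=\delta a^j$ with $0<\delta\le1$, and assume $\alpha\le\rho^4$. Put

$$v_0(x):=\bar v\Big(\frac{x-x^*}\rho\Big),\qquad g(x):=-\frac\mu{\rho^2}(\Delta^2\varphi)\Big(\frac{x-x^*}\rho\Big)e_2.$$

For small $a$, the support of $g$ is a compact subset of $O$. Thus $z_a\pm tg$ is admissible for small $t$. By (4.1), $v_0=Gg$. Moreover,

$$\|\nabla v_0\|\le C,\qquad\|v_0\|\le C\rho,\qquad\|g\|\le C/\rho.$$

The field $v$ of Lemma 3 satisfies $b_u(v-v_0,\phi)=-(R'(Du)Dv_0-2u\odot v_0,D\phi)$. Hence

$$\|\nabla(v-v_0)\|\le C(a^{2j}+a\rho)\le Ca^{j+1}.$$

Using (1.4), we conclude that

$$\alpha\|g\|^2+2\|v\|^2\le Ca^{2j}(\delta^2+a^2),\qquad\mathcal T(v)=a^{2j}\big(\beta''(x_2^*)I+O(a)\big).$$

Fix $\delta$ small and then $a_0$ small. Then $Q(g)<0$, and Lemma 3 gives the last assertion of (F) with $c_0=\delta^4$. ∎

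The square allowed one component of the force to vary while the other was saturated. For the disc we use instead an adjoint state with an exact double zero along a circle. The control is then unsaturated in a layer of width comparable to $\sqrt\alpha$.

**Lemma 7.** *Property (F) holds for the disc.*

*Proof. Step 1: a local solution of the optimality system.* Use polar coordinates $(r,\vartheta)$, and put

$$t:=r-1,\qquad n:=e_r\odot e_\vartheta,\qquad Lf:=f'-f/r,\qquad\tau(s):=\nu(a^2s^2/2)s.$$

Then $D(f(r)e_\vartheta)=(Lf)n$. As $a\to0$, $\tau(s)$ tends to $\mu s$ smoothly on bounded intervals.

Consider fields $(u,w,z,u_{\rm d})=a(U,W,Z,Y)e_\vartheta$ with radial profiles. Both $(u\cdot\nabla)u$ and $(Dw)u$ are gradients of radial functions. So the state equation, the adjoint equation and (2.2) follow from

$$\begin{aligned}-\big(r^2\tau(LU)\big)'&=r^2Z,\\-\big(r^2\tau'(LU)LW\big)'&=r^2(Y-U),\\Z&=\operatorname{Proj}_{[-1,1]}(W/\alpha).\end{aligned}\tag{4.2}$$

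Take $Y\equiv-2\mu$, and prescribe at $r=1$

$$U=W=LW=0,\qquad LU=\kappa,$$

where $0<|\kappa|\le1$ will be chosen later. Regard (4.2) as a first-order system for $U$, $W$, $r^2\tau(LU)$ and $r^2\tau'(LU)LW$. Its right-hand side is locally Lipschitz. Since $|Z|\le1$, it is also locally bounded uniformly in $\alpha$, $\kappa$ and small $a$.

There is therefore a unique solution for $|t|\le2\delta$, with $\delta\le1/8$ independent of these parameters. Integration gives, uniformly in them,

$$LU=\kappa+O(|t|),\qquad LW=2t+O(a^2|t|+t^2).\tag{4.3}$$

For small $\delta$ and $a_0$ it follows that $\frac12t^2\le W\le2t^2$. Let $\alpha\le\alpha_0:=\delta^2/8$. Then

$$0\le Z\le\tfrac12\ \text{ for }|t|\le\tfrac12\sqrt\alpha,\qquad Z=1\ \text{ for }\tfrac12\delta\le|t|\le2\delta.\tag{4.4}$$

In the latter region $\alpha$ has disappeared from the equations. All derivatives of $U$ and $W$ are therefore uniformly bounded there.

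*Step 2: extension to $\Omega$.* Take smooth cut-off functions $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1=1$ for $|t|\le\delta$, with support in $|t|<\frac32\delta$. Let $\chi_2=1$ for $|t|\le\frac32\delta$, with support in $|t|<2\delta$. Fix $\beta_-\in C_c^\infty(\frac14,\frac12)$ and $\beta_+\in C_c^\infty(\frac32,2)$ with $\int r^2\beta_\pm\,{\rm d}r=1$.

Put $\bar Z:=\chi_2Z+c_-\beta_-+c_+\beta_+$, with $c_\pm$ determined by

$$-\int_0^1r^2\bar Z\,{\rm d}r=\int_1^2r^2\bar Z\,{\rm d}r=\tau(\kappa).$$

We have $|c_\pm|\le C(\delta+|\kappa|)$. So we can fix $\delta$ and $\kappa_0>0$ such that $|\bar Z|\le1$ whenever $|\kappa|\le\kappa_0$. Define $\bar U$, $\bar W$ and $\bar Y$ by

$$r^2\tau(L\bar U)=-\int_0^rs^2\bar Z(s)\,{\rm d}s,\qquad\bar U=0\ \text{ for }r\ge2,$$

$$\bar W:=\alpha\bar Z+\chi_1(W-\alpha Z),\qquad\bar Y:=\bar U-r^{-2}\big(r^2\tau'(L\bar U)L\bar W\big)'.$$

The barred functions satisfy (4.2). For the last equation, note that $\bar W-\alpha\bar Z$ is nonnegative and is positive only where $\bar Z=1$.

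For $|t|\le\delta$ we have $L\bar U=LU$ and $\bar W=W$. Hence $\bar U=U+c_1r$ and $\bar Y=-2\mu+c_1r$ there, with a uniformly bounded constant $c_1$. For $|t|\ge\delta/2$ all profiles have uniformly bounded derivatives. Near the origin the corresponding vector fields are rigid rotations or zero.

Thus

$$y_a:=a\bar Ye_\vartheta,\qquad z_a:=a\bar Ze_\vartheta$$

satisfy the first two assertions of (F). Continuity in $a$ follows from continuous dependence in (4.2). By Lemma 1 the state is $u=a\bar Ue_\vartheta$, and the adjoint state is $w=a\bar We_\vartheta$. Throughout $\Omega$,

$$|Du|\le Ca(|\kappa|+|t|),\qquad|T''(Du)||Dw|\le Ca^{2j}|t|.\tag{4.5}$$

*Step 3: the variation.* From now on the constants $C$ are independent of $\kappa$, while $a$ is small depending on $\kappa$. Put

$$m:=\big\lceil|\kappa a|^{-2j}\big\rceil,\qquad\text{and assume }\alpha\le m^{-6}.$$

Define the $C^1$-function $\psi:=m^{-2}f_m(r)\cos m\vartheta$, where

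$$f_m(r):=\begin{cases}r^m,&r\le1,\\r^{-m}\big(1+m(r^2-1)\big),&r\ge1.\end{cases}$$

Let $v_0:=\nabla^\perp(\chi\psi)\in V$, where $\chi\in C_c^\infty(B_3)$ is fixed and equals one on $B_2$. Then

$$|\nabla v_0|+m|v_0|\le Ce^{-cm|t|}.\tag{4.6}$$

Off the unit circle $\Gamma$, the field $\nabla^\perp\psi$ solves the homogeneous Stokes system. Its pressure is zero inside and $4\mu(1-\frac1m)r^{-m}\sin m\vartheta$ outside. Integration by parts therefore gives

$$\mu(\nabla v_0,\nabla\phi)=\int_\Gamma h\cdot\phi\,{\rm d}s+(e_m,\phi)\qquad\forall\phi\in V,$$

where $|h|\le C$. The cut-off error $e_m$ is exponentially small in $m$.

Let $g$ be the standard mollification of the measure $h\,{\rm d}s$ at radius $\ell:=\frac12\sqrt\alpha$. By (4.4), $z_a\pm sg$ is admissible for small $s$. We have $|g|\le C/\ell$, and so $\|g\|^2\le C/\ell$. Apply the trace inequality $\|f\|_{L^2(\Gamma)}^2\le C\|f\|\|f\|_{W^{1,2}}$ to the difference between $\phi$ and its mollification. This yields

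$$\Big|(g,\phi)-\int_\Gamma h\cdot\phi\,{\rm d}s\Big|\le C\ell^{1/2}\|\nabla\phi\|.$$

Let $v$ be as in Lemma 3. Coercivity of $b_u$, together with (4.5) and (4.6), gives

$$\begin{aligned}\|\nabla(v-v_0)\|&\le C\big(\ell^{1/2}+\|e_m\|+\|R'(Du)Dv_0\|+a\|v_0\|\big)\\&\le C\big(m^{-3/2}+a^{2j}(|\kappa|+m^{-1})^{2j}m^{-1/2}\big)\le Cm^{-3/2}.\end{aligned}$$

Also $\|v_0\|+\|t\nabla v_0\|\le Cm^{-3/2}$ by (4.6). Consequently

$$\alpha\|g\|^2+2\|v\|^2\le Cm^{-3},\qquad|\mathcal T(v)-\mathcal T(v_0)|\le Ca^{2j}m^{-3}.\tag{4.7}$$

*Step 4: the sign.* For a trace-free symmetric matrix $E$ and a real number $b$, differentiation of $P$ gives

$$P''(bn)[E,E]:n=2^{3-j}j\,\nu_jb^{2j-1}\big(E_{rr}^2+(2j+1)E_{r\vartheta}^2\big).\tag{4.8}$$

Take $E=Dv_0$ and use the variable $s=mt$. As $m\to\infty$, for each fixed $s\ne0$,

$$E_{rr}=f'(s)\sin m\vartheta+o(1),\qquad2E_{r\vartheta}=(f''+f)(s)\cos m\vartheta+o(1),$$

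where $f(s)=e^s$ for $s<0$ and $f(s)=(1+2s)e^{-s}$ for $s>0$. On both half-lines $|f''+f|=2|f'|$. Furthermore,

$$\int_{\mathbb R}sf'(s)^2\,{\rm d}s=\int_{-\infty}^0se^{2s}\,{\rm d}s+\int_0^\infty s(1-2s)^2e^{-2s}\,{\rm d}s=-\frac14+\frac34=\frac12 .$$

Insert (4.3) and (4.8) into $\mathcal T(v_0)$, replacing $T''$ by $P''$ by means of (1.4). The bounds (4.5) and (4.6) justify dominated convergence. As $a\to0$, uniformly in $\alpha$,

$$m^2a^{-2j}\,\mathcal T(v_0)\to d_j\nu_j\kappa^{2j-1},$$

where $d_j>0$ depends only on $j$. Since $ma^{2j}\to\kappa^{-2j}$, (4.7) yields

$$m^3Q(g)\le C+\frac{d_j\nu_j}\kappa+o(1).$$

Fix $\kappa$ of sign opposite to $\nu_j$, so small that $C+d_j\nu_j/\kappa<-1$, and then decrease $a_0$. Then $Q(g)<0$. The assumption $\alpha\le m^{-6}$ holds whenever $\alpha\le2^{-6}|\kappa a|^{12j}$. Lemma 3 completes the proof. ∎

We can now show that the bounds of Proposition 1 are sharp, both for sufficiency and for uniqueness.

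**Proposition 2.** *Assume (1.1), and let $K$ be the square or the disc. There are $\varepsilon_0,c_*>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$ and*

$$0<\alpha\le c_*\varepsilon^\sigma.$$

1. *There are $\varepsilon$-small data for which $(\mathcal P)$ has an extremal that is not a local minimizer, even in the $L^\infty$-norm.*
2. *There are $\varepsilon$-small data for which $(\mathcal P)$ has two globally optimal controls with different velocity fields.*

*Proof.* Use the family from (F), with $a_1:=\varepsilon/(2\Lambda)$ and $c_*:=c_0(2\Lambda)^{-\sigma}$. For $a\le a_1$ its data are $\frac\varepsilon2$-small. The choice $a=a_1$ proves the first assertion.

Optimal controls with the same velocity have the same adjoint state, so they coincide by (2.2). To prove the second assertion, we may thus suppose for contradiction that the optimal control is unique for all $\varepsilon$-small data $(a,y)$. Denote its state by $U(a,y)$.

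Let $(a_i,y_i)\to(a,y)$ in $\mathbb R\times L^2$ within this class of data. Every weak limit of the corresponding optimal controls is optimal for $(a,y)$. This follows by comparison with $(a_i/a)\tilde z$, using weak lower semicontinuity and the weak continuity of the state map. Thus $U$ is continuous with values in $L^2$. Adding the optimality inequalities for two targets also gives

$$\big(U(a,y+\xi)-U(a,y),\xi\big)\ge0.\tag{4.9}$$

Consider the set

$$\mathcal O:=\{a\in(0,a_1];\ z_a\text{ is optimal for the data }(a,y_a)\}.$$

It is relatively closed by the preceding argument. It contains all sufficiently small $a$ by Proposition 1, and it does not contain $a_1$. We obtain a contradiction by showing that it is also open.

Let $\Pi$ be the $L^2$-projection onto the span $E_N$ of the first $N$ vector-valued Dirichlet eigenfunctions of the Laplacian. By (1.6), $\|v-\Pi v\|\le\theta_N\|g\|$ with $\theta_N\to0$. So (2.5) gives $N$ and $\lambda>0$, depending on $\alpha$, such that every extremal $z$ satisfies

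$$\Phi(\tilde z)-\Phi(z)\ge\frac\alpha4\|g\|^2-\lambda\|\Pi v\|^2.\tag{4.10}$$

Choose $\rho>0$ such that $\xi\in E_N$ and $\|\xi\|\le\rho$ imply $\|\xi\|_{C^k}\le\varepsilon/2$. On this ball define

$$\Psi_a(\xi):=\xi+\lambda\Pi\big(U(a,y_a+\xi)-u(z_a)\big).$$

If $a'\in\mathcal O$, then $(\Psi_{a'}(\xi),\xi)\ge\|\xi\|^2$ by (4.9). For $a$ near $a'$, continuity gives $(\Psi_a(\xi),\xi)>0$ on the sphere $\|\xi\|=\rho$. By Brouwer's theorem, $\Psi_a$ has a zero $\xi$.

Let $\tilde z$ be optimal for $(a,y_a+\xi)$, and put $g=\tilde z-z_a$ and $v=u(\tilde z)-u(z_a)$. Then $\xi=-\lambda\Pi v$. Indicating the target by a subscript and using (4.10), we get

$$0\ge\Phi_{y_a+\xi}(\tilde z)-\Phi_{y_a+\xi}(z_a)=\Phi_{y_a}(\tilde z)-\Phi_{y_a}(z_a)+\lambda\|\Pi v\|^2\ge\frac\alpha4\|g\|^2 .$$

Hence $\tilde z=z_a$ and $\xi=0$, so that $a\in\mathcal O$. ∎

**Corollary 1.** *Let $\nu$ be real analytic on $[0,\infty)$ with $\nu(0)>0$. Let $K$ be the square or the disc, and let $k\ge1$. The following are equivalent.*

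1. *For some $\varepsilon>0$, every extremal is optimal for all $\varepsilon$-small data and all $\alpha>0$.*
2. *For some $\varepsilon>0$, the optimal control is unique for all $\varepsilon$-small data and all $\alpha>0$.*
3. *The fluid is Newtonian, that is, $\nu$ is constant.*

*Proof.* A nonconstant analytic $\nu$ satisfies (1.1) for some $j$, so Proposition 2 rules out the first two statements. If $\nu$ is constant, Lemma 2 holds with $\mathcal R=0$. Every extremal is then a strict global minimizer, as in [10]. ∎

**Remark 3.** By Remarks 1 and 2 and Proposition 2, neither the convexity statement [10, Lemma 4] nor the sufficiency statement [10, Proposition 4] extends to the viscosity $\mu(1+|Du|^2)^{(p-2)/2}$ for any $p>3/2$ with $p\ne2$. This remains so if the $L^{q_0}$-norm of the target in their hypotheses is replaced by any $C^k$-norm. The relaxation results and necessary conditions of [10] are not called into question. We have determined the thresholds up to constant factors, for planar flows and $\alpha>0$. Degenerate viscosities such as $|Du|^{p-2}$ are not covered.
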